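\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\ind{\mathbf{1}}
\newcommand{\cNN}{\mathcal{NN}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator{\osc}{osc}
\newcommand{\infconv}{\rho_1\square\cdots\square\rho_n}

\begin{document}
\title{Risk Sharing under Heterogeneous Beliefs with Two Hidden Layers}
\author{Claude}
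\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how $n$ agents should share a bounded financial position when each of them uses a convex risk measure that is law invariant under her own probability, these probabilities being equivalent. Good allocations then depend on the position and on $n$ log-likelihood ratios. We prove that every bounded allocation whose oscillations add up to $M$ is matched, up to a total cash amount $\varepsilon$, by a ReLU network in these $n+1$ variables with two hidden layers and $O(n^2\lceil M/\varepsilon\rceil^2)$ neurons. The same network works for all such risk measures. A network of this form can be fitted to data by two convex programs. Polynomially many samples suffice for bounded likelihood ratios and spectral risk measures with bounded densities. With the same inputs, one hidden layer is not enough. In an example with Gaussian beliefs, accuracy $c/n^2$ requires $e^{cn}$ neurons, for arbitrary weights and activations of polynomial growth. In an example with Expected Shortfall and Lipschitz activations, constant accuracy requires width or weights exponential in $\sqrt n$.
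\end{abstract}

\section{Introduction}
A financial position $X$ is to be divided among $n$ agents, who assess their shares by risk measures $\rho_1,\ldots,\rho_n$. The smallest total risk within their reach is the \emph{inf-convolution}
\begin{equation}\label{eq:infconv}
\infconv(X):=\inf\bigg\{\sum_{i=1}^n\rho_i(Y_i)\ :\ Y_1,\dots,Y_n\in L^\infty,\ \sum_{i=1}^nY_i=X\bigg\},
\end{equation}
whose study goes back to \cite{BE05}. Suppose that all the $\rho_i$ are convex and law invariant under one common probability. By \cite{JST08,FS08}, optimal shares can then be chosen as increasing Lipschitz functions of $X$. Burzoni, Doldi and Monzio Compagnoni \cite{BDM} turned this fact into a general numerical method. They showed that neural networks in the variable $X$ approach \eqref{eq:infconv}, and they gave conditions for the convergence of the empirical problem. In their setting the unknown functions have one variable, and their approximation theorems need only one hidden layer.

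The situation changes when agent $i$ computes her risk under her own probability $\P_i$, as institutions with different internal models do. The agents now trade on their disagreement, and the shares depend on $X$ and on the vector $L=(L_1,\dots,L_n)$ of log-likelihood ratios. Existence of optimal allocations is studied in \cite{AS09} on finite $\sigma$-algebras and in \cite{Liebrich} for densities with finitely many values. The latter work applies comonotone improvement on each cell of the partition generated by the densities. There can be $2^n$ such cells even when every density takes two values. Explicit solutions are known for special families, notably Value at Risk and Expected Shortfall \cite{ELMW}. For general risk measures one faces an unknown function of $n+1$ variables, for which general-purpose approximation bounds are exponential in $n$. This raises two questions. Can the method of \cite{BDM} work in this setting without a curse of dimensionality? Does it need to be deep?

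We answer both. Take $X$ bounded and the $\P_i$ equivalent. Let $V_M(X)$ be the value of \eqref{eq:infconv} over the allocations whose oscillations add up to at most $M$. It decreases to \eqref{eq:infconv} as $M\to\infty$. For arbitrary $\P_i$-law-invariant convex risk measures, we prove in Section \ref{sec:framework} that
\[
\infconv(X)\ \le\ \inf_{F\in\cNN_K}\ \sum_{i=1}^n\rho_i\big(F_i(X,L)\big)\ \le\ V_M(X)+\frac{3M}{K},
\]
where $\cNN_K$ consists of the ReLU networks with two hidden layers and at most $2n^2K^2$ neurons. This is Theorem \ref{thm:approx}, our main result. It makes no assumption on the joint law of $(X,L)$ and requires no smoothness or strict convexity. The network has a financial meaning: its second layer pays tranches of the total loss, and its first layer moves their attachment points with the likelihood ratios. For distortion risk measures whose levels stay below the overlap of the beliefs, Proposition \ref{prop:M} gives an explicit $M$ for which $V_M(X)$ equals \eqref{eq:infconv}.

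In Section \ref{sec:conv} we obtain such a network from a sample by solving two finite-dimensional convex programs, and we bound its true risk when the likelihood ratios are bounded (Theorem \ref{thm:conv}). For spectral risk measures the required sample size is polynomial in $n$, in $M/\varepsilon$, and in the bounds on the likelihood ratios and spectral densities, where $\varepsilon$ is the accuracy.

Section \ref{sec:lower} shows that, for networks with input $(X,L)$, the second hidden layer cannot be removed. We give two examples.
\begin{enumerate}
\item All agents use Expected Shortfall at the same level. Two hidden layers of linear size are exactly optimal. One hidden layer with $1$-Lipschitz activations misses the optimum by a constant, unless its width or its weights are exponential in $\sqrt n$ (Theorem \ref{thm:ES}).
\item The agents disagree on the mean of a Gaussian vector. Two hidden layers of polynomial size reach accuracy $c/n^2$. One hidden layer needs $e^{cn}$ neurons for this, with no restriction on the weights and with any activations of polynomial growth (Theorem \ref{thm:gauss}).
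\end{enumerate}
Finally, Appendix \ref{app:nonconvex} shows that polynomial size does not depend on convexity. It holds for all law-invariant monetary risk measures with the Lebesgue property, if the network reads the densities and an independent random input and may have more layers.

Several ingredients have a history. Equating belief-weighted marginal utilities is the rule of Borch \cite{Borch} and Wilson \cite{Wilson}. Dividing a state space by weighted densities is classical in fair division \cite{DS61}, and fitting the weights by a concave program is familiar from semi-discrete transport \cite{AHA98}. Our step is to treat every tranche of every agent as a separate participant in such a division, with a relative error that can be paid for in cash. The use of pairwise comparisons in the first layer resembles the network for the maximum in \cite{SRVmax}. Separations between one and two hidden layers for the approximation of functions are due to \cite{ES16,Daniely,VJOB,SRVsep}, and recently to \cite{BGO,Product} for Gaussian and product distributions. Our lower bounds concern the total risk of an allocation. They use an oscillating product function as in \cite{VJOB}, a matrix argument in the spirit of \cite{HMPST}, and the polynomial method of \cite{NS94,Razborov}.

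We end with some notation. We write $s_+=\max(s,0)$, $s_-=(-s)_+$ and
\[
\tau(s):=\min(s_+,1)=s_+-(s-1)_+ .
\]
For a bounded random variable, $\inf Y$ and $\sup Y$ are the essential bounds and $\osc(Y):=\sup Y-\inf Y$. Constants implied by $O(\cdot)$ are absolute.

\section{The theoretical framework}\label{sec:framework}
Fix an atomless probability space $(\Omega,\mathcal F,\P)$, a position $X\in L^\infty$, and $n\ge2$ probabilities $\P_1,\dots,\P_n$ equivalent to $\P$. Put $Z_i:=\dd\P_i/\dd\P$ and $L_i:=\log Z_i$, and let $\E_i$ be the expectation under $\P_i$. Second-order stochastic dominance under $\P_i$ is denoted by
\[
Y'\succeq_iY\quad:\Longleftrightarrow\quad\E_i[(t-Y')_+]\le\E_i[(t-Y)_+]\ \text{ for all }t\in\R .
\]

\begin{definition}
A \emph{monetary risk measure} is a non-increasing map $\rho:L^\infty\to\R$ with $\rho(0)=0$ and $\rho(Y+c)=\rho(Y)-c$ for $c\in\R$. We say that
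\begin{itemize}
\item $\rho$ is \emph{$\P_i$-law invariant} if $\rho(Y)$ depends only on the law of $Y$ under $\P_i$;
\item $\rho$ is \emph{$\P_i$-consistent} if $Y'\succeq_iY$ implies $\rho(Y')\le\rho(Y)$;
\item $\rho$ has the \emph{Lebesgue property} if it is continuous along uniformly bounded, a.s.\ convergent sequences.
\end{itemize}
\end{definition}

Consistency implies law invariance. Every convex, $\P_i$-law-invariant monetary risk measure is $\P_i$-consistent, see \cite{FollmerSchied,MW20}. The following assumption is therefore weaker than the one made in the introduction. It is in force everywhere except in the appendix.

\begin{assumption}\label{ass}
For every $i$, $\rho_i$ is a $\P_i$-consistent monetary risk measure.
\end{assumption}

\begin{definition}
An \emph{allocation} is a vector $Y\in(L^\infty)^n$ with $\sum_iY_i=X$. Its \emph{gross exposure} is $\sum_i\osc(Y_i)$. For $M\ge\osc(X)$ we set
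\[
V_M(X):=\inf\bigg\{\sum_{i=1}^n\rho_i(Y_i)\ :\ Y\text{ is an allocation with gross exposure at most }M\bigg\}.
\]
\end{definition}

Clearly $V_M(X)\downarrow\infconv(X)$ as $M\to\infty$. A comonotone allocation has gross exposure $\osc(X)$, so anything above this level reflects side bets between the agents. Under heterogeneous beliefs such bets can drive \eqref{eq:infconv} to $-\infty$. For the distortion risk measures considered in \cite{BDM}, they are controlled by the overlap of the beliefs. Recall that Expected Shortfall at level $\alpha\in(0,1)$ under $\P_i$ is
\begin{equation}\label{eq:ES}
\ES^i_\alpha(Y)=\min_{c\in\R}\big\{\alpha^{-1}\E_i[(c-Y)_+]-c\big\},
\end{equation}
and that every $\alpha$-quantile of $Y$ attains the minimum.

\begin{proposition}\label{prop:M}
Let $\rho_i=\int\ES^i_a\,\mu_i(\dd a)$, where each $\mu_i$ is a probability on $(0,\alpha]$. Suppose that $\kappa:=\E[\min_iZ_i]>\alpha$. Then $V_M(X)=\infconv(X)$ for $M=\frac{n\kappa}{\kappa-\alpha}\osc(X)$.
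\end{proposition}
\begin{proof}
The allocation $(X,0,\dots,0)$ has total risk at most $-\inf X$, so we need only consider allocations $Y$ with the same property. Let $c_i$ be an $\alpha$-quantile of $Y_i$ under $\P_i$, and put $G_i=(c_i-Y_i)_+$ and $C=\sum_ic_i$. Then $\sum_iG_i\ge(C-X)_+$. Since $\rho_i\ge\ES_\alpha^i$,
\[
-\inf X\ge\sum_i\rho_i(Y_i)\ge-C+\frac\kappa\alpha\,(C-\sup X),
\qquad\text{hence}\qquad C-\inf X\le\frac{\kappa}{\kappa-\alpha}\osc(X).
\]
With the convention $0/0=0$, define the allocation
\[
Y_i':=c_i-\frac{G_i}{\sum_jG_j}\,(C-X)_++\frac1n(X-C)_+ .
\]
We have $Y_i'\ge\min(Y_i,c_i)$, and $\min(Y_i,c_i)$ has the same quantiles as $Y_i$ below the level $\alpha$. Hence $\rho_i(Y_i')\le\rho_i(Y_i)$. Moreover $\osc(Y_i')\le\max(C,\sup X)-\inf X\le M/n$.
\end{proof}

\subsection{Approximation of inf-convolutions with two hidden layers}
\begin{definition}
A \emph{ReLU network with two hidden layers} is a map
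\[
(F_1,\dots,F_{n-1})=A_3\circ\sigma\circ A_2\circ\sigma\circ A_1:\R^{1+n}\to\R^{n-1},
\]
where $A_1,A_2,A_3$ are affine and $\sigma$ applies $s\mapsto s_+$ to each coordinate. Its \emph{neurons} are the coordinates to which $\sigma$ is applied. As in \cite{BDM}, one agent receives the remainder: $F_n(x,l):=x-\sum_{i<n}F_i(x,l)$. For $K\in\N$, the class $\cNN_K$ consists of those $F=(F_1,\dots,F_n)$ with at most $2n^2K^2$ neurons for which $F_1,\dots,F_{n-1}$ are bounded.
\end{definition}

Thus $F(X,L)$ is an allocation for every $F\in\cNN_K$. We can now state the main result.

\begin{theorem}\label{thm:approx}
For every allocation $Y$ and every $K\in\N$ there is $F\in\cNN_K$ such that
\begin{equation}\label{eq:dominance}
F_i(X,L)+\frac{3\osc(Y_i)}K\ \succeq_i\ Y_i,\qquad i=1,\dots,n .
\end{equation}
Consequently, for every $M\ge\osc(X)$,
\begin{equation}\label{eq:value}
\infconv(X)\le\inf_{F\in\cNN_K}\sum_{i=1}^n\rho_i\big(F_i(X,L)\big)\le V_M(X)+\frac{3M}K .
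\end{equation}
\end{theorem}

The proof has two steps. We first dominate $Y$ by a market-clearing rule with $nK$ parameters. We then replace this implicit rule by an explicit network. Neither step uses that the space is atomless.

Adding constants to the $Y_i$, and their sum to $X$, only changes the biases of the network. We therefore assume $\inf Y_i=0$. For the construction we put
\[
M_i:=\osc(Y_i),\qquad M:=\sum_iM_i,\qquad\delta_i:=M_i/K,
\]
so that $0\le X\le M$. An agent with $M_i=0$ is left out of all sums over pairs $(i,k)$ below, and her function $D_i$ is zero. If $M=0$ there is nothing to prove.

For $\theta\in\R^{n\times K}$ define
\[
D_i(u):=\delta_i\sum_{k=1}^K\tau\big(K(u-\theta_{ik})\big),\qquad u\in\R .
\]
This function is continuous and non-decreasing, with range $[0,M_i]$. Hence for every $(x,l)\in[0,M]\times\R^n$ there is $\lambda\in\R$ with
\begin{equation}\label{eq:clearing}
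\sum_{i=1}^nD_i(\lambda-l_i)=M-x .
\end{equation}
One may read $D_i(\lambda-l_i)$ as the part of the total loss $M-x$ that agent $i$ accepts at the price $e^\lambda$. Set
\[
b_{ik}(x,l):=\tau\big(K(\lambda-l_i-\theta_{ik})\big),\qquad
y_i(x,l):=M_i-D_i(\lambda-l_i)=\delta_i\sum_{k=1}^K\big(1-b_{ik}(x,l)\big).
\]
Every $b_{ik}$ is non-decreasing in $\lambda$, and \eqref{eq:clearing} fixes their weighted sum. So their values do not depend on the choice of $\lambda$. They are continuous in $(x,l)$, because $\lambda$ can be chosen locally bounded. By construction $\sum_iy_i(x,l)=x$.

\begin{lemma}\label{lem:rule}
There is $\theta$ such that $y_i(X,L)+2\delta_i\succeq_iY_i$ for all $i$.
\end{lemma}
\begin{proof}
We cut $Y_i$ into tranches by setting $\beta_{ik}:=\tau(k-Y_i/\delta_i)$ and $q_{ik}:=\E_i[\beta_{ik}]$. Since $\inf Y_i=0$, we have $q_{ik}>0$ and
\begin{equation}\label{eq:tranches}
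\delta_i\sum_{k\le h}\beta_{ik}=(h\delta_i-Y_i)_+,\qquad h=0,\dots,K .
\end{equation}
In particular $\beta\in\mathcal B(X)$, where $\mathcal B(x):=\{b\in[0,1]^{n\times K}:\sum_{i,k}\delta_ib_{ik}=M-x\}$.

Let $\psi(s):=K(e^{s/K}-1)$. This function is strictly convex, it satisfies $s\le\psi(s)\le\psi(1)s$ on $[0,1]$, and $\psi(1)<1+1/K$. For $c\in(0,\infty)^{n\times K}$ put
\[
H(c):=\E\bigg[\min_{b\in\mathcal B(X)}\sum_{i,k}\delta_ic_{ik}Z_i\,\psi(b_{ik})\bigg].
\]
Take $\theta_{ik}=\log c_{ik}$. Then $b_{ik}(x,l)$ minimizes $s\mapsto c_{ik}e^{l_i}\psi(s)-e^\lambda s$ on $[0,1]$. Summing with weights $\delta_i$ shows that $b(X,L)$ attains the inner minimum. By strict convexity it is the only minimizer. Danskin's theorem and dominated convergence show that the concave function $H$ is differentiable, with
\[
\partial H/\partial c_{ik}=\delta_i\,\E_i\big[\psi(b_{ik}(X,L))\big].
\]
Now consider the strictly concave function
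\begin{equation}\label{eq:program}
\Psi(c):=H(c)-\Big(1+\frac1K\Big)\sum_{i,k}\delta_iq_{ik}c_{ik}+\sum_{i,k}\log c_{ik}.
\end{equation}
Using $\beta$ as a competitor gives $H(c)\le\psi(1)\sum_{i,k}\delta_iq_{ik}c_{ik}$. Hence $\Psi(c)\le\sum_{i,k}(\log c_{ik}-r_{ik}c_{ik})$ for some $r_{ik}>0$, and $\Psi$ attains its maximum in the open orthant. We let $\theta$ correspond to the maximizer. The first-order condition and $s\le\psi(s)$ yield
\begin{equation}\label{eq:relative}
\E_i\big[b_{ik}(X,L)\big]\le\Big(1+\frac1K\Big)q_{ik}\qquad\text{for all }i,k .
\end{equation}

It remains to convert this relative error into cash. Fix $i$, write $\delta=\delta_i$, and put $f(t)=\E_i[(t-Y_i)_+]$ and $g(t)=\E_i[(t-y_i(X,L))_+]$. From $y_i\ge\delta\sum_{k\le h}(1-b_{ik})$ we get $(h\delta-y_i)_+\le\delta\sum_{k\le h}b_{ik}$. The function $f$ is convex and non-decreasing with $f(0)=0$. So \eqref{eq:tranches} and \eqref{eq:relative} give, for $h=0,\dots,K$,
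\[
g(h\delta)\le\Big(1+\frac1K\Big)f(h\delta)\le f\Big(\Big(1+\frac1K\Big)h\delta\Big)\le f\big((h+1)\delta\big).
\]
By monotonicity, $g(t)\le f(t+2\delta)$ on $[0,M_i]$. This inequality also holds for $t\le0$, where $g$ vanishes, and for $t\ge M_i$, where both sides have slope one. This is the claimed dominance.
\end{proof}

To eliminate $\lambda$, choose $u_{ik}$ with $D_i(u_{ik})=k\delta_i$ for $k=0,\dots,K-1$. For $i<n$ define
\begin{equation}\label{eq:network}
\begin{aligned}
a_{ik}(l)&:=k\delta_i+\sum_{j\ne i}D_j(u_{ik}+l_i-l_j),\\
F_i(x,l)&:=M_i-\sum_{k=0}^{K-1}\min\Big\{\big(M-x-a_{ik}(l)\big)_+,\ \delta_i\Big\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:network}
Formula \eqref{eq:network} defines an element of $\cNN_K$. It is realized on a connection graph that depends only on $(n,K)$ and has $O(n^2K^2)$ parameters. On $[0,M]\times\R^n$ we have $y_i-\delta_i\le F_i\le y_i$ for $i<n$, and $F_n\ge y_n$.
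\end{lemma}
\begin{proof}
Each term $D_j(u_{ik}+l_i-l_j)$ takes $2K$ neurons of the first layer, and each of these reads two inputs. Two more neurons carry $x=x_+-x_-$. Each minimum takes two neurons of the second layer, and each of these reads $O(nK)$ neurons. The number of neurons is at most
\[
2(n-1)^2K^2+2+2(n-1)K\le2n^2K^2 .
\]
Also $0\le F_i\le M_i$ everywhere for $i<n$.

Fix $i<n$ with $M_i>0$ and put $d:=D_i(\lambda-l_i)=M_i-y_i$. By \eqref{eq:clearing},
\[
M-x-a_{ik}(l)=\sum_{j=1}^n\big[D_j(\lambda-l_j)-D_j(u_{ik}+l_i-l_j)\big].
\]
All the summands have the weak sign of $\lambda-l_i-u_{ik}$, and the $i$-th one equals $d-k\delta_i$. So the sum is at least $d-k\delta_i$ if $d>k\delta_i$, and it is negative if $d<k\delta_i$. We compare the sum defining $F_i$, term by term, with
\[
d=\sum_{k=0}^{K-1}\min\{(d-k\delta_i)_+,\delta_i\}.
\]
The $k$-th terms agree unless $k\delta_i\le d<(k+1)\delta_i$. This happens for at most one $k$, and then the term in \eqref{eq:network} exceeds the other by an amount in $[0,\delta_i]$. Hence $y_i-\delta_i\le F_i\le y_i$. Finally, $F_n=x-\sum_{i<n}F_i\ge y_n$.
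\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
The two lemmas give $F_i(X,L)+3\delta_i\ge y_i(X,L)+2\delta_i\succeq_iY_i$, which is \eqref{eq:dominance}. By consistency and cash additivity, $\rho_i(F_i(X,L))\le\rho_i(Y_i)+3\osc(Y_i)/K$. Summing over $i$ and taking the infimum over $Y$ gives the upper bound in \eqref{eq:value}. The lower bound holds because $F(X,L)$ is an allocation.
\end{proof}

\begin{remark}
In \eqref{eq:network}, agent $i$ bears $K$ tranches of the total loss, with thickness $\delta_i$ and attachment points $a_{ik}(L)$. Under common beliefs the attachment points are constant and the first hidden layer disappears. Note also that \eqref{eq:dominance} does not involve the risk measures. It applies to any preferences that respect second-order dominance, for example to concave expected utilities.
\end{remark}

\section{Convergence results}\label{sec:conv}
We now construct the network from data. Fix $K$ and $M\ge\osc(X)$ with $M>0$. Let $(X^s,L^s)$, $s=1,\dots,N$, be independent draws from the law of $(X,L)$ under $\P$. The empirical belief $\widehat\P_i$ gives the index $s$ a weight proportional to $e^{L_i^s}$. For $v\in\R^N$, let $\widehat\rho_i(v)$ be the value of $\rho_i$ at a position whose law under $\P_i$ is the law of $v$ under $\widehat\P_i$. The procedure has two steps.
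\begin{enumerate}
\item Minimize $\sum_i\widehat\rho_i(v_i)$ over $v_1,\dots,v_n\in\R^N$, subject to $\sum_iv_i=(X^s)_{s\le N}$ and $\sum_i\osc(v_i)\le M$. Call the value $\widehat V$.
\item Apply the construction of Section \ref{sec:framework} to a minimizer, on the space $\{1,\dots,N\}$ with the uniform measure and the beliefs $\widehat\P_i$. That is, maximize \eqref{eq:program} and form the network \eqref{eq:network}. Call it $\widehat F$.
\end{enumerate}
The minimum in the first step exists, since the objective is continuous and the feasible set is compact up to cash transfers. If the $\rho_i$ are convex, this step is a convex program in $nN$ variables. The second step always maximizes a concave function of at most $nK$ variables. The empirical log-likelihood ratios differ from $L_i^s$ by normalizing constants, which we absorb in the biases of $\widehat F$.

The sensitivity of the risk measures to sampling errors is measured by
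\[
\omega_i(\gamma):=\sup\Big\{|\rho_i(U)-\rho_i(U')|\ :\ 0\le U,U'\le2M,\ \sup_t|\P_i(U\le t)-\P_i(U'\le t)|\le\gamma\Big\}.
\]
If $\rho_i$ has the Lebesgue property, Skorokhod's representation shows that it is weakly continuous on the compact set of laws on $[0,2M]$. In that case $\omega_i(\gamma)\to0$ as $\gamma\to0$.

\begin{theorem}\label{thm:conv}
There is an absolute constant $C_0$ with the following property. Suppose that $Z_i\le B$ for all $i$, let $\eta\in(0,1)$, and put
\[
\gamma:=C_0B\sqrt{\frac{n^2K^2\log(nK)+\log(1/\eta)}N}.
\]
With probability at least $1-\eta$,
\begin{equation}\label{eq:conv}
\sum_{i=1}^n\rho_i\big(\widehat F_i(X,L)\big)\ \le\ \widehat V+\frac{3M}K+\sum_{i=1}^n\omega_i(\gamma)\ \le\ V_M(X)+\frac{3M}K+2\sum_{i=1}^n\omega_i(\gamma).
\end{equation}
\end{theorem}

The left-hand side is the true risk of the fitted network, with the sample held fixed. One can always achieve $B\le n$ by sampling from $\P=\frac1n\sum_i\P_i$.

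\begin{proof}
We use two known facts. First, for a fixed ReLU architecture with $p$ parameters and a bounded number of layers, the sublevel sets of the output form a class of VC dimension $O(p\log p)$ \cite{BHLM}. Second, for a class $\mathcal S$ of VC dimension $d$, with probability at least $1-\eta'$,
\begin{equation}\label{eq:VC}
\sup_{S\in\mathcal S}\bigg|\frac1N\sum_{s=1}^Ne^{L_i^s}\ind_S(X^s,L^s)-\P_i\big((X,L)\in S\big)\bigg|=O\bigg(B\sqrt{\frac{d+\log(2/\eta')}N}\bigg).
\end{equation}
This is the VC inequality combined with the contraction principle for the weights $e^{L_i^s}\in[0,B]$, see \cite[Section 3]{BBL}. If $\mathcal S$ contains the whole space, normalizing the weights at most doubles the error.

By Lemma \ref{lem:network}, all the sets $\{\widehat F_i\le t\}$ belong to a fixed class of VC dimension $O(n^2K^2\log(nK))$. So, with probability at least $1-\eta/2$, the distribution functions of $\widehat F_i$ under $\P_i$ and under $\widehat\P_i$ differ by at most $\gamma$, for every $i$. Both laws are carried by one interval of length $2M$. Indeed, the ranges of $\widehat F_1,\dots,\widehat F_{n-1}$ have total length at most $M$, and $\osc(X)\le M$. Therefore
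\[
\rho_i(\widehat F_i(X,L))\le\widehat\rho_i\big((\widehat F_i(X^s,L^s))_{s}\big)+\omega_i(\gamma).
\]
By \eqref{eq:dominance} on the sample space, the empirical risks on the right add up to at most $\widehat V+3M/K$. This proves the first inequality.

For the second, let $\varepsilon>0$ and take an allocation $Y$ with gross exposure at most $M$ and total risk at most $V_M(X)+\varepsilon$. Write $\E[Y_i\,|\,X,L]=f_i(X,L)$. Since $Z_i$ is a function of $L$, this is also the conditional expectation under $\P_i$. Jensen's inequality gives $f_i(X,L)\succeq_iY_i$. Conditioning does not increase oscillations, so the values of $(f_1,\dots,f_n)$ on the sample are a.s.\ feasible in the first step. We apply \eqref{eq:VC} to the nested sets $\{f_i\le t\}$ and obtain
\[
\widehat V\le V_M(X)+\varepsilon+\sum_i\omega_i(\gamma)
\]
with probability at least $1-\eta/2$. These events decrease as $\varepsilon\downarrow0$, so the same holds for $\varepsilon=0$.
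\end{proof}

\paragraph{Spectral risk measures.} Let $\rho_i(U)=-\int_0^1q_U(a)h_i(a)\,\dd a$, where $q_U$ is the quantile function under $\P_i$ and $h_i$ is a non-increasing probability density on $[0,1]$.

\begin{corollary}
Suppose that $Z_i\le B$ and $h_i\le\bar h$ for all $i$. Let $\varepsilon>0$, $K=\lceil6M/\varepsilon\rceil$ and
\[
N\ge\Big(\frac{8C_0B\bar hnM}{\varepsilon}\Big)^2\big(n^2K^2\log(nK)+\log(1/\eta)\big).
\]
Then $\widehat F(X,L)$ has total risk at most $V_M(X)+\varepsilon$, with probability at least $1-\eta$. If $V_M(X)=\infconv(X)$, as in Proposition \ref{prop:M}, then also $|\widehat V-\infconv(X)|\le\varepsilon$ on the same event.
\end{corollary}
\begin{proof}
Let $g_i(a)=\int_0^ah_i$. For $0\le U\le2M$ we have $\rho_i(U)=\int_0^{2M}\big(g_i(\P_i(U\le t))-1\big)\dd t$. Hence $\omega_i(\gamma)\le2M\bar h\gamma\le\varepsilon/(4n)$. Both claims follow from \eqref{eq:conv}, whose left-hand side is at least $\infconv(X)$.
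\end{proof}

\section{Lower bounds for one hidden layer}\label{sec:lower}

\subsection{Description of the setting}
In this section there are $n+1$ agents, numbered $0,\dots,n$, and $\P_0=\P$. A \emph{shallow network of width $m$} has the form
\[
F_j(x,l)=a_{j0}+\sum_{k=1}^ma_{jk}\,\sigma_k\big(w_k\cdot(x,l)+b_k\big)\quad(j=1,\dots,n),\qquad F_0=x-\sum_{j=1}^nF_j .
\]
The activations $\sigma_k$ are Borel functions of at most polynomial growth. The \emph{weights} are the $a_{jk}$ with $k\ge1$ and the entries of the $w_k$. The \emph{excess risk} of an allocation is its total risk minus the inf-convolution.

Both examples use optimized certainty equivalents
\begin{equation}\label{eq:OCE}
\rho_i(Y)=\min_{c\in\R}\big\{\E_i[\ell_i(c-Y)]-c\big\},
\end{equation}
with explicit convex, non-decreasing functions $\ell_i$ of polynomial growth. They are convex and $\P_i$-law invariant. For our choices of $\ell_i$, the minimum is finite and attained whenever $Y$ has moments of all orders. We admit such shares here, so that the networks need not be bounded.

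\begin{lemma}\label{lem:gap}
Let $\Lambda,\Delta_0^*,\dots,\Delta_n^*$ be bounded, with $\E[\Lambda]=1$ and $\sum_i\Delta_i^*=-X$. Suppose that a.s.
\[
G_i(d):=Z_i\big(\ell_i(d)-\ell_i(\Delta_i^*)\big)-\Lambda(d-\Delta_i^*)\ge0\qquad\text{for all $i$ and all }d\in\R .
\]
Then $-\Delta^*$ is an optimal allocation. For any allocation $Y$, let $c_i$ attain the minimum in \eqref{eq:OCE} for $Y_i$, and put $\Delta_i:=c_i-Y_i$ and $C:=\sum_ic_i$. Then $\sum_i\Delta_i=C-X$, and the excess risk of $Y$ equals $\sum_i\E[G_i(\Delta_i)]$.
\end{lemma}
\begin{proof}
We have $C=\sum_i(\Delta_i-\Delta_i^*)$, hence $C=\sum_i\E[\Lambda(\Delta_i-\Delta_i^*)]$. Therefore
\[
\sum_i\rho_i(Y_i)=\sum_i\E_i[\ell_i(\Delta_i^*)]+\sum_i\E[G_i(\Delta_i)].
\]
The choice $c=0$ in \eqref{eq:OCE} shows that the total risk of $-\Delta^*$ is at most the first sum on the right.
\end{proof}

\subsection{The expected shortfall case}
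\begin{theorem}\label{thm:ES}
For every $n\ge100$ there are a position $X=-\ind_A$ and beliefs with $|L_i|\le3/2$ such that the following holds for $\rho_i=\ES^i_{1/4}$, $i=0,\dots,n$.
\begin{enumerate}
\item A ReLU network with two hidden layers, $2n+1$ neurons and weights bounded by $2$ is optimal.
\item Suppose that a shallow network of width $m$ has $1$-Lipschitz activations, weights bounded by $\bar w\ge1$, and excess risk at most $1/400$. Then $m\bar w^2\ge c\,n^{-2}\,2^{\sqrt n/10}$, for an absolute constant $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The beliefs.} Let $k=\lfloor\sqrt n/10\rfloor$. No polynomial $p$ of degree at most $k$ is uniformly within $1/10$ of $(1-\vartheta)^n$ on $[0,1/16]$. Otherwise Markov's inequality for polynomials would give $|p'|\le32k^2\cdot1.1<0.4n$ on this interval, whereas $p(0)-p(1/n)\ge0.8-e^{-1}>0.4$. By the Hahn--Banach theorem there is a signed measure $\mu$ on $[0,1/16]$, of total variation one, that annihilates these polynomials and satisfies $\int(1-\vartheta)^n\mu(\dd\vartheta)\ge1/10$.

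Let $\nu_\vartheta$ give the masses $\vartheta$, $\frac12-2\vartheta$, $\frac12+\vartheta$ to the points $-1,0,1$. Its mean is $\frac12$. Let $\zeta$ have law $\int\nu_\vartheta^{\otimes n}|\mu|(\dd\vartheta)$, and let $A$ be an independent event of probability $1/8$. For $j\ge1$ put $L_j=\zeta_j+\frac12$ on $A$. On $A^c$, let $Z_j$ be the constant for which $\E[Z_j]=1$. It lies in $[\frac12,1]$, because $e\le\E[e^{\zeta_j+1/2}]\le e^{3/2}$.

\emph{The optimum.} Put $\Lambda=4\min_iZ_i$ on $A$. On $A^c$, let $\Lambda$ be the constant for which $\E[\Lambda]=1$, which also lies in $[\frac12,1]$. Let $\Delta^*$ assign the loss $\ind_A$ to the first agent whose $Z_i$ is minimal, as in \cite{ELMW}. Lemma \ref{lem:gap} applies with $\ell_i(s)=4s_+$ and
\[
G_i(d)=(4Z_i-\Lambda)d_++\Lambda d_- .
\]
Let $s_j=(-2l_j)_+$. At $l=L$ this equals $\ind_{\{\zeta_j=-1\}}$ on $A$, and it is less than $2$ on $A^c$. So the optimal shares of the agents $j\ge1$ are computed by
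\[
F_j(x,l)=-\Big(s_j-\sum_{1\le h<j}s_h-2(1+x)_+\Big)_+ .
\]
This proves the first claim.

\emph{Nearly optimal allocations.} Let $I$ be the indicator that no $\zeta_j$ equals $-1$. Consider an allocation with excess risk at most $\varepsilon$, and put $G=\sum_iG_i(\Delta_i)$. We have $\Lambda\ge\frac12$. We also have $4Z_i-\Lambda\ge1$, unless $A$ occurs and $Z_i$ is minimal. On $A^c$ this gives $|C|\le\sum_i|\Delta_i|\le2G$, and hence $|C|\le3\varepsilon$. On $A\cap\{I=0\}$ it gives $|\Delta_0|\le2G$. On $A\cap\{I=1\}$ it gives $|\Delta_0-1|\le|C|+\sum_{j\ge1}|\Delta_j|\le|C|+2G$. Thus
\begin{equation}\label{eq:close}
\E\big[|\Delta_0-I|\,\big|\,A\big]\le20\varepsilon .
\end{equation}

\emph{Shallow networks.} Suppose now that the allocation comes from a network as in the second claim. On $A$ we have $\Delta_0=\mathrm{const}+g(\zeta)$, where $g$ is a sum of $m$ terms $a\varphi(w\cdot\zeta)$. Here $|a|\le n\bar w$, $|w\cdot\zeta|\le n\bar w$, and $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$. We modify $\varphi$ outside $[-n\bar w,n\bar w]$ so that it stays $1$-Lipschitz and vanishes outside $[-2n\bar w,2n\bar w]$. By Cauchy--Schwarz and Plancherel, its Fourier transform has $L^1$ norm $O(\|\varphi\|_2^{1/2}\|\varphi'\|_2^{1/2})=O(n\bar w)$. So $g$ is a superposition of functions $e^{\ii v\cdot\zeta}$, $v\in\R^n$, of total mass $Q=O(mn^2\bar w^2)$.

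For real $u$ and complex $\vartheta$ with $|\vartheta|\le1/8$,
\[
\Big|\sum_z\nu_\vartheta(z)e^{\ii uz}\Big|=\Big|e^{\ii u/2}\cos\frac u2-4\vartheta\sin^2\frac u2\Big|\le\Big|\cos\frac u2\Big|+\frac12\sin^2\frac u2\le1 .
\]
Hence the polynomial $\Gamma(\vartheta)=\int g\,\dd\nu_\vartheta^{\otimes n}$ is bounded by $Q$ on this disc. By Cauchy's estimates, it is within $Q2^{-k}$ of its Taylor polynomial of degree $k$ on $[0,1/16]$. So $|\int(\mathrm{const}+\Gamma)\,\dd\mu|\le Q2^{-k}$. The mean of $I$ under $\nu_\vartheta^{\otimes n}$ is $(1-\vartheta)^n$. Together with \eqref{eq:close}, this gives $1/10\le20\varepsilon+Q2^{-k}$. For $\varepsilon=1/400$ we obtain $Q\ge2^k/20$.
\end{proof}

\subsection{Gaussian beliefs and unrestricted weights}
Let $W$ be a standard Gaussian vector in $\R^n$, and let $A$ be an independent event of probability $1/2$. Agent $j\ge1$ believes that $W_j$ has mean one, that is, $L_j=W_j-\frac12$. Put
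\[
T:=\sum_{j=1}^n\frac1{Z_j},\qquad t:=\E[T]=en,\qquad\alpha:=\frac12\E\big[\min(1,t/T)\big],\qquad R:=\frac t\alpha,\qquad X:=-R\ind_A .
\]
Since $\min(1,t/T)\ge t/(t+T)$, Jensen's inequality gives $\frac14\le\alpha\le\frac12$. The risk measures are given by \eqref{eq:OCE} with
\[
\ell_0(s)=\frac{s_+}\alpha+(s-R)_+^3,\qquad\ell_j(s)=\frac{1+s_+^2}2+(s-R)_+^3\quad(j\ge1).
\]
Without the cubic terms, these are Expected Shortfall and the monotone mean--variance risk measure. The cubic terms only penalize individual losses larger than the total loss $R$.

\begin{theorem}\label{thm:gauss}
There is an absolute constant $c>0$ such that the following holds in this example for all sufficiently large $n$.
\begin{enumerate}
\item A ReLU network with two hidden layers and $O(n^{10})$ neurons has excess risk at most $c/n^2$.
\item Every shallow network with excess risk at most $c/n^2$ has width at least $e^{cn}$.
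\end{enumerate}
\end{theorem}

The proof tests the allocation against $e^{\ii T}$. We show that this function is almost orthogonal to every narrow shallow network, but not to the optimal allocation.

\begin{lemma}\label{lem:ridge}
There is an absolute constant $\chi\in(0,1)$ such that every $g(w)=\sum_{h=1}^m\varphi_h(v_h\cdot w)$, with $v_h\in\R^n$ and $\varphi_h$ Borel of polynomial growth, satisfies
\[
\big|\E[g(W)e^{\ii T}]\big|\le\big(\sqrt{2m}+4\sqrt n\big)\,\chi^{n/2}\,\|g(W)\|_2 .
\]
\end{lemma}
\begin{proof}
To a function $f$ we associate the kernel $\tilde f(u,u')=f((u+u')/\sqrt2)$, viewed as an operator on $L^2$ of the standard Gaussian measure. The map $f\mapsto\tilde f$ is an isometry from this $L^2$ space into the Hilbert--Schmidt operators. We have $e^{-\ii T}=\Phi(W)$, where $\Phi(w)=\prod_j\phi(w_j)$ and $\phi(s)=\exp(-\ii e^{1/2-s})$.

The one-dimensional kernel $\tilde\phi$ has Hilbert--Schmidt norm one. If it had rank one, continuity would give $\phi(s+s')\phi(0)=\phi(s)\phi(s')$ for all $s,s'$. Then $\phi'/\phi$ would be constant, which is false. So its operator norm $\chi$ is less than one, and the tensor power $\tilde\Phi$ has operator norm $\chi^n$.

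Let $\Pi$ be the orthogonal projection onto the polynomials of degree less than $k$ in the variable $u$. By rotation invariance, $\Pi$ maps a function of $v_h\cdot u$ to a polynomial in $v_h\cdot u$. Hence $\Pi\tilde g$ has rank at most $mk$, and its trace norm is at most $\sqrt{mk}\,\|g(W)\|_2$. The Hermite expansion in $u$ gives
\[
\|(1-\Pi)\tilde\Phi\|_{\rm HS}^2\le\frac1k\|\nabla_u\tilde\Phi\|_2^2=\frac n{2k}\E[e^{1-2W_1}]=\frac{ne^3}{2k}.
\]
We split $\langle\tilde g,\tilde\Phi\rangle=\langle\Pi\tilde g,\tilde\Phi\rangle+\langle\tilde g,(1-\Pi)\tilde\Phi\rangle$ and obtain
\[
\big|\E[g(W)e^{\ii T}]\big|\le\Big(\sqrt{mk}\,\chi^n+\sqrt{ne^3/(2k)}\Big)\|g(W)\|_2 .
\]
It remains to choose $k=\lceil\chi^{-n}\rceil$.
\end{proof}

\begin{lemma}\label{lem:kink}
As $n\to\infty$, $\sqrt n\,\big|\E[\min(T,t)e^{\ii T}]\big|$ converges to a positive limit.
\end{lemma}
\begin{proof}
Let $T_0=T-t$. Its characteristic function is $f=f_1^n$, where $f_1$ is that of $1/Z_1-e$. This variable has a density and a finite variance $v>0$. Hence $r:=\sup_{|s|\ge1/2}|f_1(s)|<1$, and $|f_1(s)|\le e^{-c_1s^2}$ for $|s|\le\frac12$ and some $c_1>0$.

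Write $\min(T,t)=t+\frac12T_0-\frac12|T_0|$. The first two terms contribute $O(nr^n)$, since this bounds $t|f(1)|$ and $|f'(1)|$. For the third term, the identity $|z|=\frac1\pi\int_\R(1-\cos uz)u^{-2}\dd u$ gives
\[
\E\big[|T_0|e^{\ii T_0}\big]=\frac1\pi\int_\R\frac{f(1)-\frac12f(1+u)-\frac12f(1-u)}{u^2}\,\dd u .
\]
For $|u|\le\frac12$ the integrand is bounded by $\sup_{[1/2,3/2]}|f''|=O(n^2r^n)$. For $|u|>\frac12$, the values of $f$ at points of modulus at least $\frac12$ contribute $O(r^n)$. What is left is
\[
-\frac1\pi\int_{-1/2}^{1/2}\frac{f(s)}{(1-s)^2}\,\dd s .
\]
We rescale $s$ by $\sqrt n$. By the central limit theorem and dominated convergence, $\sqrt n$ times the last integral tends to $\sqrt{2\pi/v}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Set
\[
\Lambda=\alpha^{-1}\min(1,t/T)\ind_A,\qquad\Delta_0^*=\alpha^{-1}(t-T)_+\ind_A,\qquad\Delta_j^*=\Lambda/Z_j\quad(j\ge1).
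\]
Then $\E[\Lambda]=1$ and $S^*:=\sum_{j\ge1}\Delta_j^*=\alpha^{-1}\min(T,t)\ind_A$. So $\sum_i\Delta_i^*=-X$ and $0\le\Delta_i^*\le R$. A direct computation gives
\begin{align*}
G_0(d)&=(\alpha^{-1}-\Lambda)d_++\Lambda d_-+(d-R)_+^3,\\
G_j(d)&=\tfrac12Z_j(d_+-\Delta_j^*)^2+\Lambda d_-+Z_j(d-R)_+^3 .
\end{align*}
All terms are non-negative, so $-\Delta^*$ is optimal by Lemma \ref{lem:gap}. Its gross exposure is at most $(n+1)R=O(n^2)$. For any fixed $c>0$, Theorem \ref{thm:approx} with $K=O(n^4)$ proves the first claim.

Now consider a shallow network of width $m\ge1$ with excess risk at most $\varepsilon=c/n^2\le1$. In the notation of Lemma \ref{lem:gap}, put $S=\sum_{j\ge1}\Delta_j$ and $G=\sum_iG_i(\Delta_i)$, so that $\E[G]\le\varepsilon$.

We first bound $S$ in $L^2$. H\"older's inequality gives
\[
\E[(\Delta_i-R)_+^2]\le\E[Z_i(\Delta_i-R)_+^3]^{2/3}\,\E[Z_i^{-2}]^{1/3}\le e .
\]
Moreover $C=\sum_i\E[\Lambda\Delta_i]+\E[\Lambda X]\ge-1-R$. Since $S=C-X-\Delta_0$ and $X\le0$,
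\[
-1-2R-(\Delta_0-R)_+\ \le\ S\ \le\ nR+\sum_{j\ge1}(\Delta_j-R)_+ .
\]
Hence $\|S\|_2=O(n^2)$.

Next we compare $S$ with $S^*$. On $A\cap\{T\le2t\}$ we have $\Lambda\ge1$, and Cauchy--Schwarz gives
\[
|S-S^*|\le\sum_{j\ge1}|(\Delta_j)_+-\Delta_j^*|+\sum_{j\ge1}(\Delta_j)_-\le\sqrt{2TG}+G\le2\sqrt{tG}+G .
\]
The summands of $T$ are i.i.d.\ with moments of all orders. Thus $\E[(T-t)^{12}]=O(n^6)$ and $\P(T>2t)=O(n^{-6})$. Using the $L^2$ bound on this last event, we get
\[
\E\big[|S-S^*|\ind_A\big]\le2\sqrt{t\varepsilon}+\varepsilon+O(1/n)=2\sqrt{ec/n}+O(1/n).
\]

On $A$ the position $X$ is constant, so $S=g(W)$ there, with $g$ as in Lemma \ref{lem:ridge}. As $A$ is independent of $W$, we conclude that
\[
\|g(W)\|_2=O(n^2),\qquad\E\big|g(W)-\alpha^{-1}\min(T,t)\big|\le4\sqrt{ec/n}+O(1/n).
\]
If $c$ is small and $n$ is large, Lemma \ref{lem:kink} yields $|\E[g(W)e^{\ii T}]|\ge c_2/\sqrt n$. Lemma \ref{lem:ridge} then gives
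\[
\sqrt{2m}+4\sqrt n\ge c_3\,n^{-5/2}\chi^{-n/2},
\]
where $c_2,c_3>0$ are absolute. Taking also $c<\log(1/\chi)$ proves the second claim.
\end{proof}

\begin{remark}
Both lower bounds concern networks that read $(X,L)$, as the network of Theorem \ref{thm:approx} does. A nonlinear preprocessing of these inputs plays the role of a further hidden layer and is not covered.
\end{remark}

\appendix
\section{Risk measures that are not consistent}\label{app:nonconvex}
We now drop Assumption \ref{ass}. The result below covers every distortion risk measure with a continuous distortion function, such as Range Value at Risk. It does not cover Value at Risk. Such agents may benefit from lotteries, so the network receives a random input. We make no claim that two hidden layers suffice here.

\begin{theorem}
Let each $\rho_i$ be a $\P_i$-law-invariant monetary risk measure with the Lebesgue property. Suppose that $U$ is uniform on $[0,1]$ and independent of $(X,Z)$, where $Z=(Z_1,\dots,Z_n)$. For $M\ge\osc(X)$ with $M>0$ and for $K\in\N$,
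\[
\inf_F\sum_{i=1}^n\rho_i\big(F_i(X,Z,U)\big)\le V_M(X)+\frac MK .
\]
The infimum runs over bounded ReLU networks $(F_1,\dots,F_{n-1})$ of any depth with at most $(nK)^{C_1}$ neurons, where $C_1$ is an absolute constant and $F_n=x-\sum_{i<n}F_i$.
\end{theorem}
\begin{proof}
Let $Y$ have gross exposure at most $M$. As before we may assume $\inf Y_i=0$, so that $0\le X\le M$. Put $J=nK$, $\delta=M/J$ and $k_i=\lfloor Y_i/\delta\rfloor$. Then
\[
\sum_ik_i\le\lfloor X/\delta\rfloor\le J,\qquad\sum_i\rho_i(\delta k_i)\le\sum_i\rho_i(Y_i)+\frac MK .
\]
For a random vector $k'$ in $\{0,\dots,J\}^n$, let $\pi(k')=(\P_i(k_i'=h))_{i,h}\in\R^{n(J+1)}$. For $u\in\R^{n(J+1)}$, let $k^u$ maximize $\sum_iZ_iu_{i,h_i}$ over the non-negative integer vectors $h$ with $\sum_ih_i\le\lfloor X/\delta\rfloor$. We compute it by the knapsack recursion
\[
v_0(s)=0,\qquad v_i(s)=\max_{0\le h\le s}\big\{Z_iu_{ih}+v_{i-1}(s-h)\big\},\qquad s=0,\dots,J,
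\]
and trace back the smallest maximizer at each stage.

Taking expectations gives $u\cdot\pi(k^u)\ge u\cdot\pi(k)$ for every $u$. By separation, $\pi(k)$ lies in the closed convex hull of the vectors $\pi(k^u)$. By Carath\'eodory's theorem, it is a limit of convex combinations of $n(J+1)+1$ of them. Under every $\P_i$, the variable $U$ is uniform and independent of $(X,Z)$. So each such combination equals $\pi(k')$, where $k'$ uses $U$ to select one of the rules $k^u$. Law invariance and the Lebesgue property make $\sum_i\rho_i(\delta k_i')$ arbitrarily close to $\sum_i\rho_i(\delta k_i)$. Giving the non-negative surplus $X-\delta\sum_ik_i'$ to agent $n$ does not increase her risk.

The indicators of the events $\{k_i'=h\}$ are computed from $(X,Z,U)$ by a circuit of size polynomial in $n$ and $J$. Its gates are affine maps, maxima of two numbers, and tests $\ind_{\{a>0\}}$. The Boolean operations needed to trace back and to select a rule are affine maps followed by tests. ReLU neurons compute maxima exactly, and they carry values across layers at polynomial cost. We replace every test by $\tau(ra)$ with $r>0$. For a fixed input, induction over the gates shows that all of them take their correct values once $r$ is large enough. The resulting shares are bounded uniformly in $r$, and the size of the network does not depend on $r$. Letting $r\to\infty$ and using the Lebesgue property completes the proof.
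\end{proof}

\end{document}
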